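\documentclass[a4paper,11pt]{amsart}

\usepackage{times}
\usepackage{amsthm,latexsym,amssymb,amsmath}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\pf}{\mathrm{pf}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\Padj}{\mathrm{Padj}}
\newcommand{\Mat}{\mathrm{Mat}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\M}{\mathsf{M}}
\renewcommand{\O}{\mathrm{O}}
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title[The Pfaffian at the cost of matrix multiplication]{The Pfaffian over a commutative ring at the cost of matrix multiplication}
\author{Claude}
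\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We compute the Pfaffian of an alternating $n\times n$-matrix over an arbitrary commutative ring with $\O(n^\beta)$ ring operations in parallel time $\O(\log^2n)$.
Here $\beta>2$ is the exponent of any bilinear algorithm for matrix multiplication over that ring.
There are no divisions, not even by integers.
If the entries are polynomials of degree at most $e$ in one variable, then the number of operations grows only by a factor quasi-linear in $e$.
The exponent cannot be lowered without speeding up matrix multiplication.
The method builds on Villard's recent algorithm for the characteristic polynomial.
We apply it to the transgression of the Euler form.
\end{abstract}

\maketitle

\section{Introduction}

The Pfaffian of an alternating $n\times n$-matrix is a sum of $(n-1)!!$ products, so its definition is of little use for computing it.
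Over a field, skew-symmetric elimination needs only $\O(n^3)$ operations, see e.g.\ \cite{Wimmer}.
But elimination needs invertible pivots, and these may not exist if the entries are polynomials, differential forms or residue classes.
This leads one to look for algorithms which only add, subtract and multiply.

We measure such algorithms against matrix multiplication.
Let $R$ be a commutative ring and let $\beta>2$ be \emph{admissible} for $R$, that is, the exponent of a bilinear algorithm for matrix multiplication over $R$, see Definition~\ref{def:adm}.
For example, $\beta=3$ and $\beta=\log_27$ are admissible for all rings \cite{Strassen69}.

B\"ar \cite{Baer} adapted the Faddeev-LeVerrier algorithm to the Pfaffian.
With $\O(n^{\beta+1})$ operations he computes $\pf(A)$, the Pfaffian characteristic polynomial $\pf(tJ+A)$, where $J$ is the standard symplectic matrix, and the Pfaff-adjugate matrix $\Padj(A)$.
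His algorithm divides by integers and is therefore confined to $\Q$-algebras and torsion-free rings.
In a note added in proof he lowers the cost to $\O(n^{\beta+1/2}+n^3)$ by the method of Preparata and Sarwate \cite{PS}.
For arbitrary rings there is the combinatorial algorithm of Mahajan, Subramanya and Vinay \cite{MSV}, of order $\O(n^4)$, see also \cite{Rote}.
Urba\'nska \cite{Urbanska} accelerated it to an exponent slightly above $3$, using the bounds for matrix multiplication available at the time.

More is known about determinants.
After work of Strassen \cite{Strassen73}, Berkowitz \cite{Berkowitz}, Kaltofen \cite{Kaltofen}, and Kaltofen and Villard \cite{KV}, it was recently shown by Villard \cite{Villard} that the characteristic polynomial can be computed with $\O(n^\beta)$ operations over any commutative ring.
If $2$ is invertible in $R$, the same bound follows for the Pfaffian, because $\pf(J+tA)$ is the square root of the power series $\det(I-tJA)$ with constant term $\pf(J)$.
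In general this argument fails.
Over $\mathbb{F}_2[x]/(x^2)$, the alternating $2\times2$-matrices with Pfaffians $x$ and $0$ both have $\det(I-tJA)=1$.

Polynomial entries cause a second difficulty.
Suppose the entries lie in $R[t]$ and have degree at most $e$.
Running an algorithm for constant matrices with truncated polynomial arithmetic multiplies its cost by about $ne$.
Over a field, determinants can be computed with an extra factor of only about $e$ \cite{Storjohann,LNZ}, but these algorithms use divisions and zero tests.

We overcome both difficulties, and we also bound the parallel time.
Logarithms are to base $2$ and we put $\M(e)=e\log(4e)\log\log(4e)$.

\begin{thm}\label{thm:main}
Let $R$ be a commutative ring and let $\beta>2$ be admissible for $R$.
For every even $n\ge2$ and every $e\ge1$ there is a division-free circuit of
$$
\mbox{size }\ \O\big(n^\beta\,\M(e)\big)
\qquad\mbox{and depth }\ \O\big(\log n\cdot\log(ne)\big)
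$$
which computes all coefficients of $\pf(A(t))$ from the coefficients of an alternating $n\times n$-matrix $A(t)$ whose entries in $R[t]$ have degree at most $e$.
The implied constants depend only on $\beta$ and on the bilinear algorithm.
\end{thm}

The case $e=1$ gives all three objects mentioned above, with $J$ replaced by any alternating matrix, invertible or not.

\begin{cor}\label{cor:scalar}
Let $R$ and $\beta$ be as in Theorem~\ref{thm:main}.
For alternating $n\times n$-matrices $A$ and $B$ over $R$, one can compute $\pf(A)$, all coefficients of $\pf(tB+A)$, and $\Padj(A)$ by a division-free circuit of size $\O(n^\beta)$ and depth $\O(\log^2n)$.
\end{cor}

To our knowledge, the bound $\O(n^\beta)$ for $\pf(A)$ is new for rings in which $2$ is not invertible, and the division-free bound for polynomial entries is new even for $\Q$-algebras.
Apart from the logarithmic factors in $\M(e)$, the size in Theorem~\ref{thm:main} can only be improved together with that of multiplying polynomial matrices.

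The framework of the proof is due to Villard \cite{Villard}.
He deforms the input into a fixed matrix, as in \cite{Strassen73,Kaltofen,KV}, and follows nested submatrices of the resolvent.
Each is expanded further by means of a linear recurrence, and a degree bound shows that low precision in the deformation parameter suffices.
We add three things.
First, we use an alternating deformation and principal submatrices, so that the last recurrence is the Pfaffian itself rather than its square.
Second, the deformation has degree $2e$ in $t$.
The gap between this degree and that of $A(t)$ keeps the required precision independent of $e$.
Third, we skip most of the levels and solve the linear systems by Newton iteration, which gives the bound on the depth.
Depth is not addressed in \cite{Villard}.
A note there reports an independent construction for the determinant, obtained by Giesbrecht with an AI system, which uses a nilpotent deformation and Newton iteration on generators of the inverse.
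Both devices also occur below.

Section~\ref{sec:arith} provides the arithmetic tools and Section~\ref{sec:Pfaff} the facts about Pfaffians.
We derive the algorithm in Section~\ref{sec:alg}.
In Section~\ref{sec:performance} we bound its cost, extend the bound to entries of unequal degrees, and prove optimality.
Section~\ref{sec:application} contains an application to differential geometry.

\section{Fast arithmetic over a commutative ring}
\label{sec:arith}

\subsection{Circuits}
All rings have a unit.
A \emph{circuit} over $R$ starts from its inputs and from constants in $R$ and performs additions, subtractions and multiplications of two operands.
Its \emph{size} is the number of operations and its \emph{depth} is the length of the longest chain of dependent operations.
The outputs are regarded as formal polynomials in the inputs.
Our constructions are valid over every commutative $R$-algebra, so they do yield identities of formal polynomials.

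\begin{definition}\label{def:adm}
A real number $\beta>2$ is \emph{admissible} for $R$ if, for some $q\ge2$, there is a bilinear algorithm with coefficients in $R$ which multiplies $q\times q$-matrices using at most $q^\beta$ multiplications.
\end{definition}

We fix such an algorithm.
The only constants in our circuits will be integers and its coefficients.
By the preprint \cite{OpenAI}, every $\beta>9/4$ is admissible for $\C$, and Li \cite{Li} indicates how to obtain the same over $\Z$.
Nothing below depends on a particular value of $\beta$.

We use two known results, both valid over any commutative ring.
\begin{enumerate}
\item[(CK)] Polynomials of degree less than $k$ can be multiplied by a circuit with integer constants of size $\O(\M(k))$ and depth $\O(\log 2k)$, see Cantor and Kaltofen \cite{CK}.
\item[(BS)] If a polynomial is computed by a circuit of size $\sigma\ge1$ and depth $\delta$, then all its first partial derivatives are computed by a circuit of size $\O(\sigma)$ and depth $\O(\delta)$.
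The size bound is due to Baur and Strassen \cite{BS}, the depth bound to Kaltofen and Singer \cite{KS}.
\end{enumerate}
Note that $\M(ab)\le2\,\M(a)\,\M(b)$ for $a,b\ge1$.

\begin{lemma}\label{lem:product}
Two $b\times b$-matrices over $R[z,s]$ whose entries have degree less than $K$ in $z$ and less than $k$ in $s$ can be multiplied in size $\O(b^\beta\M(Kk))$ and depth $\O(\log(2bKk))$.
\end{lemma}

\begin{proof}
The substitution $z=s^{2k}$ reduces the task to polynomials in $s$ of degree less than $2Kk$.
Apply the bilinear algorithm recursively over $R[s]$.
Since $\beta>2$, it performs $\O(b^\beta)$ additions and multiplications by constants, arranged in $\O(\log 2b)$ layers.
Each has size $\O(Kk)$ and depth $\O(1)$.
In addition there is a single layer of $\O(b^\beta)$ products of polynomials, for which we use (CK).
\end{proof}

\subsection{Block Toeplitz systems}
The next lemma combines the displacement structure of Toeplitz matrices \cite{KKM} with Newton iteration, as in \cite{Pan}.
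We include a proof in order to have the bounds over arbitrary rings.

\begin{lemma}\label{lem:Toeplitz}
Let $S=R[s]/(s^k)$ and $K\ge2$.
Let $T=(\tau_{i-j})_{0\le i,j<K}$ be a block Toeplitz matrix with blocks in $\Mat(b,S)$ such that $T\equiv I\pmod s$.
Then $T$ is invertible.
For a column $y$ of $K$ such blocks, $T^{-1}y$ can be computed in size $\O(b^\beta\M(Kk)\log 2k)$ and depth $\O(\log(2k)\log(2bKk))$.
\end{lemma}

\begin{proof}
The matrix $T$ is invertible because $T-I$ is nilpotent.
In this proof all entries, rows and columns are understood blockwise.
The entries of $Ty$ are coefficients of the product $(\sum_r\tau_rz^{r+K-1})(\sum_jy_jz^j)$.
Hence a Toeplitz matrix times a column, and likewise a row times a Toeplitz matrix, costs one application of Lemma~\ref{lem:product}.

Let $Z_0$ be the nilpotent and $Z_1$ the cyclic downward shift of size $K$.
For $i\ge1$ and $j\le K-2$, both $Z_1T$ and $TZ_0$ have the entry $\tau_{i-j-1}$ in position $(i,j)$.
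So their difference is supported on the first row and the last column.
From these we read off a factorization
$$
Z_1T-TZ_0=GG'
$$
where $G$ has two columns and $G'$ has two rows.
Multiplying by $T^{-1}$ on both sides we get
$$
T^{-1}=(T^{-1}G)(G'T^{-1})Z_1^{-1}+Z_0T^{-1}Z_1^{-1}.
$$
We iterate this and use $Z_0^K=0$.
The result is
\begin{equation}
T^{-1}=X(T^{-1}G,\,G'T^{-1})
\quad\mbox{ where }\quad
X(F,F'):=\sum_{j=0}^{K-1}Z_0^jFF'Z_1^{-j-1}.
\label{eq:X}
\end{equation}
If $F$ has the columns $f_1,f_2$ and $F'$ the rows $f_1',f_2'$, then $X(F,F')=L_1V_1+L_2V_2$.
Here $L_a$ has the columns $Z_0^jf_a$ and $V_a$ has the rows $f_a'Z_1^{-j-1}$, $0\le j<K$.
These four matrices are Toeplitz.
Thus $X(F,F')$ can be applied to a row or a column by four applications of Lemma~\ref{lem:product}, without being formed.

Now put $F_0=G$, $F_0'=G'$, $X_\nu=X(F_\nu,F'_\nu)$, and
$$
F_{\nu+1}=F_\nu+X_\nu(G-TF_\nu),\qquad
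F'_{\nu+1}=F'_\nu+(G'-F'_\nu T)X_\nu .
$$
We claim that $F_\nu\equiv T^{-1}G$ and $F'_\nu\equiv G'T^{-1}$ modulo $s^{2^\nu}$.
This is clear for $\nu=0$.
If it holds for $\nu$, then $X_\nu\equiv T^{-1}$ modulo $s^{2^\nu}$ by \eqref{eq:X}.
The claim for $\nu+1$ then follows from
\begin{align*}
F_{\nu+1}-T^{-1}G&=(I-X_\nu T)(F_\nu-T^{-1}G),\\
F'_{\nu+1}-G'T^{-1}&=(F'_\nu-G'T^{-1})(I-TX_\nu).
\end{align*}
For $\nu=\lceil\log k\rceil$ we have $X_\nu y=T^{-1}y$.
Altogether Lemma~\ref{lem:product} is applied $\O(\log 2k)$ times.
\end{proof}

\section{The Pfaffian}
\label{sec:Pfaff}

\subsection{Definition of the Pfaffian}
A matrix $A=(a_{ij})$ is \emph{alternating} if $A^\top=-A$ and its diagonal vanishes.
The second condition follows from the first unless $R$ has $2$-torsion.
We write $\Alt(n,R)$ for the set of these matrices.
For $n=2m$ one defines
\begin{equation}
\pf(A)=\sum\sign(i_1,j_1,\ldots,i_m,j_m)\,a_{i_1j_1}\cdots a_{i_mj_m},
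\label{eq:def}
\end{equation}
summing over the partitions of $\{1,\ldots,n\}$ into pairs $\{i_k<j_k\}$.

\subsection{Properties of the Pfaffian}
For $A\in\Alt(n,R)$, $B\in\Mat(n,R)$, and $B'\in\Mat(r,R)$ we have the classical identities
\begin{gather}
\pf(B^\top AB)=\det(B)\,\pf(A), \label{eq:trafo}\\
\pf\begin{pmatrix}0&B'\\-B'^\top&0\end{pmatrix}=(-1)^{r(r-1)/2}\det(B'). \label{eq:det}
\end{gather}
Moreover, the Pfaffian is multiplicative on direct sums of matrices of even size.
We put $J_{2r}=\left(\begin{smallmatrix}0&I_r\\-I_r&0\end{smallmatrix}\right)$.
Then $J_{2r}^{-1}=-J_{2r}$, and $\pf(J_{2r})=1$ if $4$ divides $r$.

\subsection{The Pfaff-adjugate matrix}
Let $A\langle i,j\rangle$ be $A$ without the rows and columns $i$ and $j$.
Following \cite{Baer}, $\Padj(A)$ denotes the alternating matrix with $(i,j)$-entry $(-1)^{i+j}\pf(A\langle i,j\rangle)$ for $i<j$.
Then
\begin{gather}
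A\cdot\Padj(A)=\pf(A)\cdot I, \label{eq:Padj}\\
\Padj(A)_{ij}=-\frac{\partial\,\pf(A)}{\partial a_{ij}}\quad\mbox{ for }i<j. \label{eq:grad}
\end{gather}
For $\Q$-algebras, \eqref{eq:Padj} is \cite[Cor.~1]{Baer} and \eqref{eq:grad} follows from the Laplace expansion \cite[Prop.~1]{Baer}.
Both are identities in $\Z[a_{ij}\mid i<j]\subset\Q[a_{ij}\mid i<j]$.
Hence they hold for alternating matrices over every commutative ring.

\section{The algorithm for the Pfaffian}
\label{sec:alg}

Let $A=A(t)\in\Alt(n,R[t])$ have entries of degree at most $e$, where $e\ge1$ and $n=2m$.
Adding copies of $J_2$ as direct summands does not change $\pf(A)$.
So we may assume that $m\ge4$ is a power of $2$, at the price of enlarging $n$ by a factor at most $4$.
We write $J=J_n$ and $D=2e$.

\subsection{The deformation}
Let $N\in\Mat(m,\Z)$ have ones directly below the diagonal and zeros elsewhere, and let $\Gamma=t^DI-N$.
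With a new variable $s$ we define the alternating matrix
\begin{equation}
P=\begin{pmatrix}0&\Gamma\\-\Gamma^\top&0\end{pmatrix}+sA(t)=t^DJ+C+sA(t),
\qquad C=\begin{pmatrix}0&-N\\N^\top&0\end{pmatrix}.
\label{eq:P}
\end{equation}
By \eqref{eq:def}, the polynomial $\Phi:=\pf(P)\in R[s,t]$ is monic of degree $Dm$ in $t$ and has degree at most $m$ in $s$.
Its coefficient of $s^m$ is $\pf(A(t))$.
Thus it suffices to compute $\Phi$.

We have $P=t^DJ(I-Y)$ with $Y=t^{-D}J(C+sA)$.
Only powers $t^{-i}$ with $i\ge e$ occur in $Y$.
Hence $P$ is invertible over the ring $R[s]((t^{-1}))$ of formal Laurent series, and
\begin{equation}
P^{-1}=-t^{-D}\sum_{\nu\ge0}Y^\nu J .
\label{eq:Pinv}
\end{equation}

A \emph{level} is a divisor $d$ of $m$.
To it we attach the number $K_d=Dd$ and the index set
$$
\Lambda_d=\{1,\,d+1,\,\ldots,\,m-d+1\}\cup\{m+d,\,m+2d,\,\ldots,\,2m\}
$$
with $n/d$ elements.
Let $U_d$ be the $n\times(n/d)$-matrix whose columns are the unit vectors with indices in $\Lambda_d$, in increasing order.
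We expand the corresponding principal submatrix of $P^{-1}$,
$$
U_d^\top P^{-1}U_d=\sum_{i\ge0}H_{d,i}\,t^{-i-1},\qquad H_{d,i}\in\Mat(n/d,R[s]).
$$

\begin{lemma}\label{lem:H}
Let $d$ be a level.
\begin{enumerate}
\item[(a)] If $d'\ge d$ is a level, then $H_{d',i}$ is the principal submatrix of $H_{d,i}$ belonging to $\Lambda_{d'}\subset\Lambda_d$.
\item[(b)] The degree of $H_{d,i}$ in $s$ is at most $i/e$.
\item[(c)] Modulo $s$ we have $H_{d,K_d-1}\equiv-J_{n/d}$, and $H_{d,i}\equiv0$ for all other $i\le2K_d-2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Levels are powers of $2$, so $d$ divides $d'$.
This gives $\Lambda_{d'}\subset\Lambda_d$ and (a).

The summand $Y^\nu$ in \eqref{eq:Pinv} has degree at most $\nu$ in $s$.
It contributes to the coefficient of $t^{-i-1}$ only if $D+e\nu\le i+1$.
This gives (b).

For $s=0$ we have
$$
P^{-1}=\begin{pmatrix}0&-(\Gamma^{-1})^\top\\ \Gamma^{-1}&0\end{pmatrix},
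\qquad
(\Gamma^{-1})_{ij}=\begin{cases}t^{-D(i-j+1)}&\mbox{ if }i\ge j,\\0&\mbox{ if }i<j.\end{cases}
$$
The set $\Lambda_d$ selects from $\Gamma^{-1}$ the rows $i=(a+1)d$ and the columns $j=a'd+1$, where $0\le a,a'<m/d$.
The selected entry is $t^{-K_d(a-a'+1)}$ if $a\ge a'$ and $0$ otherwise.
Therefore $U_d^\top P^{-1}U_d$ equals $-t^{-K_d}J_{n/d}$ plus terms of degree at most $-2K_d$ in $t$.
This is (c).
\end{proof}

By the \emph{data of level $d$} we mean the matrices $H_{d,i}$ for $0\le i<2K_d$, given exactly as polynomials in $s$.
Their degree is less than $4d$ by Lemma~\ref{lem:H}(b).
So the data of any level consist of $\O(n^2e)$ elements of $R$.

Since $\Lambda_1=\{1,\ldots,n\}$, the data of level $1$ are the coefficients of $t^{-1},\ldots,t^{-4e}$ in $P^{-1}$.
Only the summands with $\nu\le2$ in \eqref{eq:Pinv} contribute to them.

\subsection{Passing to a higher level}
Fix a level $d$ and abbreviate $b=n/d$, $K=K_d$, $U=U_d$, and $H_i=H_{d,i}$.

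\begin{lemma}\label{lem:rec}
Let $k\ge1$ and $S=R[s]/(s^k)$.
There are unique $Q_1,\ldots,Q_K\in\Mat(b,S)$ such that
\begin{equation}
\sum_{l=1}^KH_{i+K-l}\,Q_l=H_{i+K}
\label{eq:rec}
\end{equation}
holds over $S$ for $0\le i<K$.
They satisfy \eqref{eq:rec} for all $i\ge0$.
Moreover, $Q_l\equiv0\pmod s$ for $l<K$.
\end{lemma}

\begin{proof}
Multiply the first $K$ equations by $J_b$ from the left.
The resulting system has the block Toeplitz matrix
$$
T=(J_bH_{K-1+i-j})_{0\le i,j<K},
$$
and $T\equiv I\pmod s$ by Lemma~\ref{lem:H}(c).
So there is a unique solution.
Modulo $s$ it is given by $Q_l\equiv J_bH_{K+l-1}$, which vanishes for $l<K$, again by Lemma~\ref{lem:H}(c).

It remains to produce a solution which is valid for all $i$.
Consider the $S[t]$-module $V=S[t]^n/P\,S[t]^n$.
The matrix $P$ has degree $D$ in $t$ and invertible leading coefficient $J$.
By division with remainder, each class in $V$ has a unique representative of degree less than $D$.
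Thus $V$ is a free $S$-module of rank $nD=bK$.

For $v\in S[t]^n$ let $\res(v)\in S^b$ be the coefficient of $t^{-1}$ in $U^\top P^{-1}v$.
This vanishes on $P\,S[t]^n$ and hence defines an $S$-linear map on $V$.
For $c\in S^b$ we have $\res(t^iUc)=H_ic$.
We define $S$-linear maps
\begin{align*}
\kappa&\colon(S^b)^K\to V, & \kappa(c_1,\ldots,c_K)&=\sum_{l=1}^Kt^{K-l}Uc_l,\\
\pi&\colon V\to(S^b)^K, & \pi(v)&=\big(\res(t^iv)\big)_{0\le i<K}.
\end{align*}
The composition $\pi\circ\kappa$ has the matrix $(H_{i+K-l})_{i,l}$, which we have just seen to be invertible.
All three modules are free of the same rank.
So $\det(\pi)\det(\kappa)$ is a unit, and $\kappa$ is bijective.
Taking preimages of the columns of $t^KU$, we find matrices $Q_l'$ with
$$
t^KU=\sum_{l=1}^Kt^{K-l}UQ_l'
$$
columnwise in $V$.
We multiply by $t^i$ and apply $\res$.
This shows that the $Q_l'$ satisfy \eqref{eq:rec} for all $i\ge0$.
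By uniqueness, $Q_l'=Q_l$.
\end{proof}

\begin{prop}\label{prop:step}
Let $d<d'$ be levels.
The data of level $d'$ can be computed from those of level $d$ in size $\O\big((n/d)^\beta\,\M(ed'^2)\log d'\big)$ and depth $\O(\log d'\cdot\log(ne))$.
\end{prop}

\begin{proof}
We work over $S=R[s]/(s^{4d'})$.
The first $K$ equations \eqref{eq:rec} involve only the data of level $d$.
We solve them by Lemma~\ref{lem:Toeplitz} and put
$$
Q(z)=I-\sum_{l=1}^KQ_lz^l,\qquad h(z)=\sum_{i\ge0}H_iz^i .
$$
By Lemma~\ref{lem:rec}, the coefficient of $z^{i+K}$ in $hQ$ vanishes for all $i\ge0$.
Thus $g:=hQ$ is a polynomial of degree less than $K$.
We obtain it from $H_0,\ldots,H_{K-1}$ and $Q$ by one product modulo $z^K$.

Now we pass to the ring $S[z]/(z^{2K_{d'}})$.
By the last assertion of Lemma~\ref{lem:rec}, the entries of $E:=I-Q$ lie in the ideal generated by $s$ and $z^K$.
In this ring $s^{4d'}=0$ and $(z^K)^{2d'}=0$.
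Hence $E^{8d'}=0$ and
\begin{equation}
h=g\,Q^{-1}=g\,(I+E)(I+E^2)(I+E^4)\cdots(I+E^{4d'}).
\label{eq:extend}
\end{equation}
This yields $H_i$ modulo $s^{4d'}$ for all $i<2K_{d'}=4ed'$.
By Lemma~\ref{lem:H}(b) these $H_i$ have degree less than $4d'$ in $s$, so we know them exactly.
By Lemma~\ref{lem:H}(a), discarding rows and columns gives the data of level $d'$.

Lemma~\ref{lem:Toeplitz} is used with $b=n/d$, $K=2ed$, and $k=4d'$.
The rest consists of $\O(\log d')$ products of $b\times b$-matrices of degree less than $4ed'$ in $z$ and less than $4d'$ in $s$.
The bounds follow from Lemmas~\ref{lem:product} and~\ref{lem:Toeplitz}, since $2\le d'\le n$.
\end{proof}

\subsection{The last level}
We have $\Lambda_m=\{1,n\}$.
Let $w_i\in R[s]$ be the upper right entry of the $2\times2$-matrix $H_{m,i}$, so that $(P^{-1})_{1n}=\sum_iw_it^{-i-1}$.
With $K=K_m=Dm$ we write
$$
\Phi=t^K-\sum_{l=1}^K\phi_l\,t^{K-l},\qquad\phi_l\in R[s].
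$$

\begin{prop}\label{prop:last}
The polynomial $\Phi$ can be computed from the data of level $m$ in size $\O(\M(em^2)\log m)$ and depth $\O(\log m\cdot\log(ne))$.
\end{prop}

\begin{proof}
Equation \eqref{eq:Padj}, applied to $P$, gives $\Phi\cdot P^{-1}=\Padj(P)$.
So $\Phi\cdot(P^{-1})_{1n}$ is a polynomial in $t$.
Its coefficient of $t^{-i-1}$ therefore vanishes, that is,
\begin{equation}
\sum_{l=1}^Kw_{i+K-l}\,\phi_l=w_{i+K}\qquad\mbox{ for }0\le i<K.
\label{eq:last}
\end{equation}
By Lemma~\ref{lem:H}(c), the Toeplitz matrix $(-w_{K-1+i-j})_{0\le i,j<K}$ is the identity modulo $s$.
Hence \eqref{eq:last} has a unique solution modulo $s^{m+1}$.
We compute it by Lemma~\ref{lem:Toeplitz} with $b=1$ and $k=m+1$.
Since the $\phi_l$ have degree at most $m$, this determines them.
\end{proof}

\subsection{Summary of the algorithm}\label{sec:summary}
Fix $\eps>0$ with $2(1+\eps)^2<\beta$.
Define integers $0=a_0<a_1<\cdots<a_\ell=\log m$ by
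$$
a_{j+1}=\min\big\{\lfloor(1+\eps)a_j\rfloor+1,\ \log m\big\}
$$
and put $d_j=2^{a_j}$.
The algorithm is as follows.
\begin{enumerate}
\item Read off the data of level $d_0=1$ from $-t^{-D}(I+Y+Y^2)J$.
\item For $j=0,\ldots,\ell-1$, work modulo $s^{4d_{j+1}}$.
Solve \eqref{eq:rec} at level $d_j$, expand \eqref{eq:extend}, and keep the rows and columns in $\Lambda_{d_{j+1}}$.
\item Solve \eqref{eq:last} modulo $s^{m+1}$ and return the coefficient of $s^m$ in $\Phi$.
\end{enumerate}
By Propositions~\ref{prop:step} and~\ref{prop:last}, the output is $\pf(A(t))$.

\subsection{Remarks}
Every matrix inverted by the algorithm is the identity plus a nilpotent matrix.
This is why there are no divisions and no zero tests.

The determinant of $P$ has degree $2Dm$ in $t$, whereas the recurrence \eqref{eq:last} has length only $Dm$.
The halving comes from \eqref{eq:Padj} and takes the place of the square root.
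It is valid in every characteristic.

The choice $D=2e$ matters for the cost.
With $D=e+1$ the matrix $P$ would still have leading coefficient $J$.
But the degree bound in Lemma~\ref{lem:H}(b) would become $i$ instead of $i/e$, and the size would be quadratic in $e$.

\section{Performance}
\label{sec:performance}

\subsection{Size and depth}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We bound the cost of the three steps in Section~\ref{sec:summary}.
The matrix $Y$ is a polynomial of degree at most $2e$ in $t^{-1}$ and at most $1$ in $s$.
By Lemma~\ref{lem:product}, step~(1) has size $\O(n^\beta\M(e))$ and depth $\O(\log(ne))$.

For step~(2) we use $d_{j+1}\le2d_j^{1+\eps}$, which gives
$$
\M(ed_{j+1}^2)\log d_{j+1}=\O\big(\M(e)\,d_{j+1}^{2+2\eps}\big)=\O\big(\M(e)\,d_j^{2(1+\eps)^2}\big).
$$
Put $\gamma=\beta-2(1+\eps)^2>0$.
By Proposition~\ref{prop:step}, the passage from $d_j$ to $d_{j+1}$ has size $\O(n^\beta\M(e)\,d_j^{-\gamma})$.
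The $d_j$ are distinct powers of $2$, so these sizes add up to $\O(n^\beta\M(e))$.

The depth of step~(2) is $\O\big((a_1+\cdots+a_\ell)\log(ne)\big)$.
For $j+1<\ell$ we have $a_{j+1}\ge(1+\eps)a_j$.
Hence
$$
a_1+\cdots+a_\ell\le a_\ell+a_{\ell-1}\sum_{\nu\ge0}(1+\eps)^{-\nu}=\O(\log n).
$$

By Proposition~\ref{prop:last}, step~(3) has depth $\O(\log n\cdot\log(ne))$ and size $\O(\M(e)\,m^{2+2\eps})$.
Since $2+2\eps<\beta$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scalar}]
Theorem~\ref{thm:main} with $e=1$ gives $\pf(tB+A)$, and its constant term is $\pf(A)$.
Applying (BS) to the resulting circuit for $\pf(A)$ we get $\Padj(A)$ by \eqref{eq:grad}.
\end{proof}

By \eqref{eq:det}, the bounds of Theorem~\ref{thm:main} also hold for determinants of polynomial matrices.

\subsection{Entries of unequal degrees}
If a few rows and columns have large degree, then the maximal degree can be replaced by an average.
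For determinants over a field such a bound is proved in \cite{LNZ}.
We use an alternating version of the partial linearization of \cite{GSSV}.

\begin{cor}\label{cor:average}
Let $R$ and $\beta$ be as in Theorem~\ref{thm:main}.
Fix integers $\delta_1,\ldots,\delta_n\ge0$ and $e\ge1$ with $\delta_1+\cdots+\delta_n\le ne$.
Then the Pfaffian of matrices $A\in\Alt(n,R[t])$ with $\deg a_{ij}\le\delta_i+\delta_j$ can be computed in size $\O(n^\beta\M(e))$ and depth $\O(\log n\cdot\log(ne))$.
\end{cor}

\begin{proof}
Put $\nu_i=\lfloor\delta_i/e\rfloor$ and $r=\sum_i\nu_i\le n$.
We use the $n+r$ indices $(i,k)$ with $0\le k\le\nu_i$.
They are ordered by listing $(1,0),\ldots,(n,0)$ first and the others lexicographically.
Denote the unit vectors by $u_{i,k}$.
Since $\delta_i+\delta_j<(\nu_i+\nu_j+2)e$, we can distribute the coefficients of $a_{ij}$, $i<j$, so that
$$
a_{ij}=\sum_{k\le\nu_i,\ l\le\nu_j}t^{(k+l)e}\,\hat a_{(i,k),(j,l)},\qquad\deg\hat a_{(i,k),(j,l)}<2e.
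$$
We complete these entries to an alternating matrix $\hat A$, with zeros where $i=j$.
Then $A=L^\top\hat AL$, where $L$ has the columns $\sum_kt^{ke}u_{i,k}$, $i=1,\ldots,n$.

Let $F$ have the $r$ columns $u_{i,k}-t^eu_{i,k-1}$ with $k\ge1$.
Then $L^\top F=0$, and the last $r$ rows of $F$ form a triangular matrix $F_0$ with ones on the diagonal.
Let $B$ be obtained from $L$ by appending the columns $u_{i,k}$ with $k\ge1$.
Then $\det(B)=1$.
Applying \eqref{eq:trafo} with $B\oplus I_r$ we find
$$
\pf\begin{pmatrix}\hat A&F\\-F^\top&0\end{pmatrix}
=\pf\begin{pmatrix}A&*&0\\ *&*&F_0\\0&-F_0^\top&0\end{pmatrix}
=(-1)^{r(r-1)/2}\,\pf(A).
$$
For the second equation, note that in a nonzero term of \eqref{eq:def} the last $r$ indices are paired with the middle $r$ indices.
So the starred blocks may be replaced by zero, and \eqref{eq:det} applies.
The matrix on the left has size at most $3n$ and degree less than $2e$.
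Now use Theorem~\ref{thm:main}.
\end{proof}

\subsection{Optimality}
The argument of Baur and Strassen \cite{BS} for determinants carries over to our setting.

\begin{prop}\label{prop:lower}
Let $\nu\ge1$ and $e\ge0$.
Suppose a circuit of size $\sigma$ computes all coefficients of the Pfaffian of alternating $6\nu\times6\nu$-matrices over $R[t]$ of degree at most $e$.
Then $\nu\times\nu$-matrices over $R[t]/(t^{e+1})$ can be multiplied by a circuit of size $\O(\sigma+\nu^2(e+1))$.
\end{prop}

\begin{proof}
Let $B_1,B_2,B_3$ be $\nu\times\nu$-matrices of degree at most $e$ with indeterminate coefficients.
By \eqref{eq:det}, the circuit computes
$$
\det\begin{pmatrix}I&B_1&0\\0&I&B_2\\B_3&0&I\end{pmatrix}=\det(I+B_3B_1B_2).
$$
The part of this polynomial which is linear in $B_3$ is $\tr(B_3B_1B_2)$.
Differentiate the coefficient of $t^e$ with respect to the coefficient of $t^l$ in $(B_3)_{ji}$ and then put $B_3=0$.
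The result is the coefficient of $t^{e-l}$ in $(B_1B_2)_{ij}$.
So the assertion follows from (BS).
\end{proof}

A circuit of size $\sigma$ for a bilinear map yields a bilinear algorithm with at most $2\sigma$ multiplications, by passing to homogeneous parts \cite{Strassen73}.
Thus the case $e=0$ shows the following.
If the Pfaffian over $R$ has circuits of size $\O(n^\alpha)$ with $\alpha\ge2$, then every $\beta>\alpha$ is admissible for $R$.
In view of Corollary~\ref{cor:scalar}, the Pfaffian and matrix multiplication have the same exponent over every nonzero commutative ring.

\subsection{Comparison with other algorithms}
With ordinary matrix multiplication, $\beta=3$, our algorithm has the order $\O(n^3)$ of elimination over a field, and it works over every commutative ring.
For the same choice of $\beta$, the algorithm of \cite{Baer} and the combinatorial one in \cite{MSV,Rote} have order $\O(n^4)$.
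Our bounds are asymptotic, however.
We have not implemented the algorithm, and the single loop of \cite{Baer} is likely to be faster for small matrices.
We make no claim about numerical stability.

\section{An application in differential geometry}
\label{sec:application}

In \cite{Baer} the Pfaffian is used to compute the Euler form of a Riemannian manifold.
Polynomial entries appear when one compares the Euler forms of two connections.

Let $\nabla^0$ and $\nabla^1$ be metric connections on an oriented Euclidean vector bundle of rank $n=2m$ over a manifold $M$.
In a local oriented orthonormal frame they are given by skew-symmetric matrices of $1$-forms $\omega$ and $\omega+\theta$.
The connection $\omega+t\theta$ has the curvature matrix
$$
\Omega(t)=d\omega+\omega\wedge\omega+t\,(d\theta+\omega\wedge\theta+\theta\wedge\omega)+t^2\,\theta\wedge\theta .
$$
If we regard it as a connection over $M\times[0,1]$, then its curvature is $\Omega(t)+dt\wedge\theta$.
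We write
\begin{equation}
\pf\big(\Omega(t)+dt\wedge\theta\big)=\pf(\Omega(t))+dt\wedge\eta(t).
\label{eq:transgression}
\end{equation}
By \eqref{eq:trafo} this form does not depend on the frame, and by Chern-Weil theory it is closed.
Hence $\frac{\partial}{\partial t}\pf(\Omega(t))=d\eta(t)$ and
$$
\pf(\Omega(1))-\pf(\Omega(0))=d\int_0^1\eta(t)\,dt .
$$
The integral is the transgression form of the two Euler forms, compare \cite{CS}.

Fix $p\in M$ and let $R$ be the even part of the exterior algebra of $T_p^*M\oplus\R\,dt$.
This is a commutative ring, and the matrix in \eqref{eq:transgression} is an element of $\Alt(n,R[t])$ of degree at most $2$.
Theorem~\ref{thm:main} gives all coefficients of $\pf(\Omega(t))$ and of $\eta(t)$, and hence the transgression form at $p$, with $\O(n^\beta)$ operations in $R$.
Interpolation in $t$ would require the order of $n$ separate Pfaffians.
Counted in operations in $R$, the whole family of Euler forms and its transgression thus obey the same bound as a single Euler form.

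\end{document}
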